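# CONTINUOUS PARTIAL REGULARIZATION METHOD FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable convex-concave saddle point problem in Hilbert spaces and the descent-ascent flow in which only the minimizing variable receives a Tikhonov term. Its parameter $\varepsilon(t)$ is positive, nonincreasing, locally Lipschitz, and tends to zero. We prove that the regularized variable converges strongly and the other variable converges weakly, for all such problems, if and only if $0<\liminf t\varepsilon(t)\le\limsup t\varepsilon(t)<\infty$. If the unregularized variable is finite-dimensional, the lower bound is to be replaced by $\int_0^\infty\varepsilon=\infty$. For $\varepsilon(t)=c/(1+t)$ we also find the exact worst-case order of the residual.

*2020 Mathematics Subject Classification.* 47J20, 47J35, 49K35, 65J20.

*Key words and phrases.* Equilibrium problems, saddle points, partial regularization, descent-ascent flow.

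## 1. Introduction

Let $U_X$ and $U_Y$ be convex subsets of real Hilbert spaces $X$ and $Y$, let $U=U_X\times U_Y$, and let $L:U\to R$ be convex-concave. For $u=(x,y)$ and $v=(x',y')$ set $f(u,v)=L(x',y)-L(x,y')$. The saddle points of $L$ are the solutions of the equilibrium problem (EP): find $u^*\in U$ such that

$$f(u^*,v)\ge 0\quad\forall v\in U. \tag{1}$$

Konnov [1] proposed to regularize a monotone EP in only a part of its variables. With the Tikhonov term, his perturbed problem is to find $u^\varepsilon=(x^\varepsilon,y^\varepsilon)\in U$ such that

$$f(u^\varepsilon,v)+\varepsilon\langle x^\varepsilon,x'-x^\varepsilon\rangle\ge0\quad\forall v\in U. \tag{2}$$

He proved that $x^\varepsilon$ converges strongly when the feasible values of $y$ are bounded. For convergence of $y^\varepsilon$ he assumed strict or uniform monotonicity in $y$, which excludes bilinear games.

We ask what happens when the problems (2) are not solved one by one, and $\varepsilon$ decreases while the point moves. This leads to the flow

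$$f(u(t),v)+\varepsilon(t)\langle x(t),x'-x(t)\rangle+\langle\dot u(t),v-u(t)\rangle\ge0\quad\forall v\in U. \tag{3}$$

For smooth $L$ without constraints it reads $\dot x=-\nabla_xL-\varepsilon(t)x$, $\dot y=\nabla_yL$. If $\varepsilon\equiv0$ and $L=xy$, its trajectories are circles. Can one player, regularizing alone, make both players converge?

If both variables are regularized, every nonincreasing $\varepsilon(t)\to0$ with $\int_0^\infty\varepsilon=\infty$ gives strong convergence [2], and $\varepsilon(t)=c/t$ gives the residual $O(t^{-\min\{c,1\}})$ [3]. These results use a damping of all the variables. The theory of hierarchical dynamics admits regularizers that are not strongly convex, but it obtains weak convergence from summability conditions linking $\varepsilon$ to the geometry of the problem; see [4, 5] and the recent work [6]. Perturbation of one player with a fixed parameter was studied for finite-dimensional bilinear games in [7].

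We show that the answer is affirmative when $t\varepsilon(t)$ stays between two positive constants. Then $x(t)$ converges strongly to the point selected in [1], and $y(t)$ converges weakly to a matching strategy. Only the existence of a saddle point and the usual semicontinuity of $L$ are needed. In particular, the flow converges in problems where $y^\varepsilon$ does not. Within the class of parameters described in the abstract, neither bound on $t\varepsilon(t)$ can be removed. Finally, $\varepsilon(t)=c/(1+t)$ with $c\ge2$ gives the residual $O(1/t)$, as the full regularization does.

## 2. Definitions and Preliminary Results

We use the following assumptions.

**(A1)** *$U_X$ and $U_Y$ are nonempty, convex, and closed subsets of real Hilbert spaces $X$ and $Y$.*

**(A2)** *$L:U\to R$ is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$.*

**(A3)** *The solution set $U^*$ of EP (1) is nonempty.*

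**(E1)** *$\varepsilon:[0,\infty)\to(0,\infty)$ is nonincreasing and locally Lipschitz, and $\varepsilon(t)\to0$ as $t\to\infty$.*

Then $f(u,v)=-f(v,u)$, and $f(u,\cdot)$ is convex and lower semicontinuous. The set $U^*$ is a product $X_*\times Y_*$ of closed convex sets, and $L$ is constant on it. We normalize this constant to zero. Let $x_n^*$ be the element of least norm in $X_*$; it is the limit obtained in [1] for (2).

A *trajectory* is a locally Lipschitz map $u:[0,\infty)\to U$ satisfying (3) almost everywhere. We denote by $D$ the set of $t>0$ at which $\dot u(t)$ exists and (3) holds. For $u\in U$ set
$$G(u)=\{g\in X\times Y\mid f(u,v)\ge\langle g,v-u\rangle\ \ \forall v\in U\}.$$
Then (3) means that $-\dot u-\varepsilon(t)(x,0)\in G(u)$.

**Proposition 2.1.** [8], [9, Chapter III] *Under* **(A1)**, **(A2)** *and* **(E1)**, *the operator $G$ is maximal monotone, and each point of its domain is the starting point of exactly one trajectory.*

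Taking $v=(x',y(t))$ and $v=(x(t),y')$ in (3), we obtain on $D$

$$L(x',y)-L(x,y)\ge\langle\dot x+\varepsilon x,x-x'\rangle,\qquad L(x,y)-L(x,y')\ge\langle\dot y,y-y'\rangle. \tag{4}$$

Along a trajectory we write $\ell(t)=L(u(t))$ and $\psi(t)=\frac12\|x(t)\|^2$. In the next two lemmas, **(A1)**–**(A3)** and **(E1)** are assumed.

**Lemma 2.1.** *For all $s,t\in D$ and $(x^*,y^*)\in U^*$,*

$$\ell(s)-\ell(t)\ge\langle\dot x(t)+\varepsilon(t)x(t),x(t)-x(s)\rangle+\langle\dot y(s),y(s)-y(t)\rangle, \tag{5}$$

$$\langle\dot y(t),y(t)-y^*\rangle\le\ell(t)\le-\langle\dot x(t)+\varepsilon(t)x(t),x(t)-x^*\rangle. \tag{6}$$

*The restriction of $\ell$ to $D$ has a locally Lipschitz extension, again denoted by $\ell$, and*

$$\|\dot y\|^2-\|\dot x\|^2\le\dot\ell+\varepsilon\dot\psi\quad\text{a.e.} \tag{7}$$

*Proof.* Write the first inequality in (4) at time $t$ with $x'=x(s)$, and the second at time $s$ with $y'=y(t)$. In their sum the term $L(x(s),y(t))$ cancels, which gives (5). Inequalities (6) follow from (4) and $L(x^*,y)\le0\le L(x,y^*)$.

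Since $s$ and $t$ can be interchanged in (5), $\ell$ is Lipschitz on bounded subsets of $D$. Put $s=t+\delta$ in (5) and divide by $\delta>0$. As $\delta\to0$, the difference quotients and the translates of $\dot y$ converge in $L^2_{\rm loc}$, and we obtain (7). □

**Lemma 2.2.** *Suppose that $\|x(t)\|\le R$ for all $t$. Then, for $0\le t\le s$ and $\delta\ge0$,*

$$\|u(s+\delta)-u(s)\|\le\|u(t+\delta)-u(t)\|+R\delta\varepsilon(t). \tag{8}$$

*For $t<s$ in $D$ and every nonnegative $C^1$ function $g$,*

$$g(s)\|\dot u(s)\|^2\le g(t)\|\dot u(t)\|^2+\int_t^s\left[\dot g\|\dot u\|^2-2g\,(\varepsilon\|\dot x\|^2+\dot\varepsilon\dot\psi)\right]dr. \tag{9}$$

*Proof.* Let $d(r)=u(r+\delta)-u(r)$, and let $d_x$ be its first component. Monotonicity of $G$ gives, almost everywhere,
$$\tfrac12\tfrac{d}{dr}\|d\|^2\le-\varepsilon(r+\delta)\|d_x\|^2+\big(\varepsilon(r)-\varepsilon(r+\delta)\big)\langle x(r),d_x\rangle .$$
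Hence $\frac d{dr}\|d\|\le R(\varepsilon(r)-\varepsilon(r+\delta))$. The integral of the right-hand side over $[t,s]$ is at most $R\delta\varepsilon(t)$, so (8) holds. For (9), multiply the displayed inequality by $2g/\delta^2$, integrate by parts, and let $\delta\to0$ using dominated convergence. □

## 3. Convergence Results

Suppose that $t\varepsilon(t)\le c_2$ for all $t\ge0$. We shall average (5) over the past of the trajectory, in the spirit of dual averaging [10], with weights adapted to $\varepsilon$. Set $K=c_2+4$ and
$$m(t)=K-t\varepsilon(t)\in[4,K],\qquad \rho(t)=\exp\int_0^t\frac{\varepsilon}{m}\,dr,\qquad \omega=\frac{K\rho}{m},\qquad \mu=\frac{\varepsilon}{m\rho}.$$
Then $\omega(0)=1$ and $\omega\ge\rho\ge1$. Direct calculation gives

$$\omega=\frac{d}{dt}(t\rho),\qquad \varepsilon\omega=K\dot\rho=K\rho^2\mu,\qquad \mu=-\frac d{dt}\frac1\rho,\qquad \frac\omega\rho-t\rho\mu=1. \tag{10}$$

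Since $\dot\varepsilon\le0$, we also have

$$\frac{\dot\omega}{\omega}=\frac{2\varepsilon+t\dot\varepsilon}{m}\le\frac\varepsilon2,\qquad \frac{\dot\mu}{\mu}=\frac{\dot\varepsilon}{\varepsilon}+\frac{t\dot\varepsilon}{m}\le\frac{\dot\varepsilon}{\varepsilon}\le0. \tag{11}$$

For a trajectory, put $a(t,s)=\frac12\|x(t)-x(s)\|^2$, $b(t,s)=\frac12\|y(t)-y(s)\|^2$, and
$$A(s)=\frac12\int_0^s\varepsilon(t)\omega(t)a(t,s)\,dt,\qquad B(s)=\int_0^s\omega(t)b(t,s)\,dt .$$

**Proposition 3.1.** *Suppose that* **(A1)**–**(A3)** *and* **(E1)** *hold and $t\varepsilon(t)\le c_2$. Then, for every trajectory,*

(i) *$u(s)$ and $\int_0^s\ell\,dt$ are bounded on $[0,\infty)$;*

(ii) *$\int_0^\infty(\mu A+|\dot\mu|B)\,ds<\infty$;*

(iii) *$\langle y(t),y_1-y_2\rangle$ has a limit as $t\to\infty$ for all $y_1,y_2\in Y_*$.*

*Proof.* Inequality (5) can be written as
$$\ell(s)-\ell(t)\ge\partial_ta+\varepsilon(t)\,[a+\psi(t)-\psi(s)]+\partial_sb .$$
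We multiply it by $\omega(t)$ and integrate over $t\in[0,s]$. Integration by parts and (11) give
$$\int_0^s\omega\,(\partial_ta+\varepsilon a)\,dt=-a(0,s)+\int_0^s(\varepsilon\omega-\dot\omega)\,a\,dt\ge A(s)-a(0,s).$$
Also $\int_0^s\omega\,\partial_sb\,dt=\dot B(s)$. Set $M(s)=\int_0^s\omega(\ell+\varepsilon\psi)\,dt$. By (10), for almost all $s$,
$$M\le s\rho\,\ell+K(\rho-1)\psi+a(0,s)-A-\dot B .$$
Since $a(0,s)\le\|x(0)\|^2+2\psi(s)$ and $K\ge2$, it follows that

$$M\le s\rho\,\ell+K\rho\,\psi+\|x(0)\|^2-A-\dot B. \tag{12}$$

Define the locally Lipschitz function
$$\Phi=\frac{M-\|x(0)\|^2}{\rho}-\mu B .$$
Its derivative is
$$\dot\Phi=\frac\omega\rho(\ell+\varepsilon\psi)-\mu\big(M-\|x(0)\|^2\big)-\mu\dot B-\dot\mu B .$$
We insert (12) here. By (10), the terms with $\psi$ cancel and the coefficient of $\ell$ equals one. Thus

$$\dot\Phi\ge\ell+\mu A+|\dot\mu|B\quad\text{a.e.} \tag{13}$$

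Next, fix $(x^*,y^*)\in U^*$ and let $a^*(t)=\frac12\|x(t)-x^*\|^2$. The second inequality in (6) reads
$$\ell+\varepsilon\psi\le\tfrac\varepsilon2\|x^*\|^2-\dot a^*-\varepsilon a^* .$$
Integrating with the weight $\omega$ and using $\dot\omega\le\varepsilon\omega$, we get $M\le\frac K2\rho\|x^*\|^2+a^*(0)-\omega a^*$. Since $\omega\ge\rho\ge1$,

$$\Phi(s)\le\tfrac K2\|x^*\|^2+a^*(0)-a^*(s). \tag{14}$$

Now let $W=\frac12\|y-y^*\|^2-\Phi$. By (13) and the first inequality in (6),
$$\dot W\le-\mu A-|\dot\mu|B\le0 .$$
By (14), $W\ge\frac12\|u-(x^*,y^*)\|^2-C$ for a constant $C$. Hence $u$ is bounded, $W$ has a finite limit, and (ii) holds. The integral $\int_0^s\ell$ is bounded above by (13) and (14), and below by (6). This proves (i).

Finally, $\Phi$ does not depend on $y^*$. Subtracting the functions $W$ that correspond to $y^*=y_1$ and $y^*=y_2$ gives (iii). □

The last step is a form of Opial's argument [11]. Energies belonging to two solutions are subtracted in a similar way in [12].

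**Theorem 3.1.** *Suppose that* **(A1)**–**(A3)** *and* **(E1)** *hold, $t\varepsilon(t)$ is bounded, and $\int_0^\infty\varepsilon\,dt=\infty$. Then every trajectory is bounded, its weak limit points belong to $U^*$, and $y(t)$ converges weakly to some $y^\infty\in Y_*$. If, in addition,*

(a) *$\liminf_{t\to\infty}t\varepsilon(t)>0$, or*

(b) *$\dim Y<\infty$,*

*then $x(t)$ converges strongly to $x_n^*$.*

*Proof.* By Proposition 3.1 the trajectory is bounded; let $R=\sup\|x(t)\|$. Dividing (8) by $\delta\to0$ gives $\|\dot u(s)\|\le\|\dot u(t)\|+R\varepsilon(t)$ for $t<s$ in $D$. Therefore $\|\dot u\|$ is bounded and has a limit at infinity along $D$. By (6), $\ell$ is bounded as well.

Inequality (9) with $g\equiv1$ shows that $\int_0^\infty\varepsilon\|\dot x\|^2<\infty$, because $\dot\psi$ is bounded and $\dot\varepsilon$ is integrable. Multiply (7) by $\varepsilon$ and integrate. The integrals of $\varepsilon\dot\ell$ and $\varepsilon^2\dot\psi$ remain bounded, by integration by parts. Hence $\int_0^\infty\varepsilon\|\dot u\|^2<\infty$. Since $\int_0^\infty\varepsilon=\infty$, the limit of $\|\dot u\|$ is zero.

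It now follows from (3) that $\limsup f(v,u(t))\le0$ along $D$ for each $v\in U$. The function $f(v,\cdot)$ is weakly lower semicontinuous, $D$ is dense, and $u$ is continuous. So every weak limit point of $u(t)$ belongs to $U^*$. If $y_1,y_2$ are weak limit points of $y(t)$, they lie in $Y_*$, and Proposition 3.1(iii) gives $\|y_1-y_2\|^2=0$. Thus $y(t)$ converges weakly to some $y^\infty\in Y_*$.

Set $V=\frac12\|u-(x_n^*,y^\infty)\|^2$. By (6),

$$\dot V\le-\varepsilon\langle x,x-x_n^*\rangle. \tag{15}$$

All weak limit points of $x(t)$ lie in $X_*$, so the definition of $x_n^*$ gives

$$\langle x(t),x(t)-x_n^*\rangle\ge\|x(t)-x_n^*\|^2-o(1). \tag{16}$$

*Case* (b). Here $y(t)\to y^\infty$ strongly, and (15), (16) yield $\dot V\le-\varepsilon(2V-o(1))$. Since $\int_0^\infty\varepsilon=\infty$, we obtain $V\to0$.

*Case* (a). Let $0<c_1\le t\varepsilon(t)\le c_2$ for $t\ge1$, and put $\Lambda=12c_2/c_1$. We show that the oscillation of $u$ on $[2T,3T]$ tends to zero as $T\to\infty$.

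We have $\mu(s)\omega(t)\ge\varepsilon(s)\rho(t)/(K\rho(s))$, and $\rho(s)/\rho(t)\le(s/t)^{c_2/4}$ for $t\le s$. Hence there is $\kappa>0$, independent of $T\ge1$, such that

$$\varepsilon(t)\ge\kappa/T,\qquad\mu(s)\omega(t)\ge\kappa/T\qquad\text{for }T\le t\le s\le\Lambda T. \tag{17}$$

Let $\sigma(T)=\int_T^\infty(\mu A+|\dot\mu|B)\,ds$, which tends to zero by Proposition 3.1(ii). There is $s_1\in[4T,5T]$ with $T\mu(s_1)A(s_1)\le\sigma(T)$. By (11),
$$\int_{4T}^{\Lambda T}\frac{|\dot\mu|}{\mu}\,ds\ge\log\frac{\varepsilon(4T)}{\varepsilon(\Lambda T)}\ge\log3>1,$$
so there is also $s_2\in[4T,\Lambda T]$ with $\mu(s_2)B(s_2)\le\sigma(T)$. Put $z_T=(x(s_1),y(s_2))$. By (17) and the definitions of $A$ and $B$, we have $T^{-1}\int_T^{4T}\|u(t)-z_T\|^2dt=O(\sigma(T))$. Consequently,
$$\beta(T):=\frac1T\int_T^{4T}\|u(t)-z_T\|\,dt\to0 .$$

Fix $\eta\in(0,1)$, and let $s\in[2T,3T]$ and $0\le\delta\le\eta T$. Averaging (8) over $t\in[T,2T]$ gives
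$$\|u(s+\delta)-u(s)\|\le2\beta(T)+Rc_2\eta .$$
Averaging next over $\delta\in[0,\eta T]$, we obtain
$$\|u(s)-z_T\|\le2\beta(T)+Rc_2\eta+\beta(T)/\eta .$$
Since $\eta$ is arbitrary, the claim about the oscillation follows.

In particular, $V(3T)-V(2T)\to0$, while $c_1/3\le\int_{2T}^{3T}\varepsilon\le c_2/2$. Integrating (15) over $[2T,3T]$, we conclude that
$$\limsup_{T\to\infty}\,\langle x(2T),x(2T)-x_n^*\rangle\le0 .$$
Together with (16), this gives $x(t)\to x_n^*$. □

Unlike the results in [1], Theorem 3.1 needs neither boundedness of $U_Y$ nor strict monotonicity in $y$. On the other hand, the saddle structure is essential. For the monotone bifunction $f(u,v)=\langle Jy,y'-y\rangle$, where $J$ is the rotation of $Y=R^2$ through a right angle, $y(t)$ circles whatever $\varepsilon$ is.

We next estimate the *residual*
$$\operatorname{res}(u)=\inf\{\eta\ge0\mid f(u,v)\ge-\eta\|v-u\|\ \ \forall v\in U\}.$$
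It equals $\|\nabla L(u)\|$ for smooth problems without constraints.

**Theorem 3.2.** *Suppose that* **(A1)**–**(A3)** *hold and $\varepsilon(t)=c/(1+t)$ with $c>0$. Then every trajectory satisfies*
$$\operatorname{res}(u(t))=O\big(t^{-\min\{c/2,\,1\}}\big).$$
*For each $c$, this order is attained by a problem with $X=Y=R$.*

*Proof.* Let $\tau=1+t$ and $\alpha=\min\{c,2\}$, and apply (9) with $g=\tau^\alpha$. Since $\alpha-2c\le-\alpha$, the integrand in (9) is at most
$$\alpha\tau^{\alpha-1}\big(\|\dot y\|^2-\|\dot x\|^2\big)+2c\tau^{\alpha-2}\dot\psi\le\alpha\tau^{\alpha-1}\dot\ell+(\alpha+2)c\,\tau^{\alpha-2}\dot\psi,$$
where we used (7). Integration by parts replaces the integral of $\tau^{\alpha-1}\dot\ell$ by boundary terms and a multiple of $\int\tau^{\alpha-2}\ell$.

The function $\tau^{\alpha-2}$ is nonincreasing and bounded. By Proposition 3.1, $\ell$ and $\dot\psi$ have bounded primitives. Hence $\int\tau^{\alpha-2}\ell$ and $\int\tau^{\alpha-2}\dot\psi$ are bounded, and on $D$
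$$\tau^\alpha\|\dot u\|^2\le C+\alpha\tau^{\alpha-1}\ell .$$
By (6), $\ell\le C(\|\dot u\|+1/\tau)$. Thus $Z=\tau^{\alpha/2}\|\dot u\|$ satisfies $Z^2\le C'(1+Z)$ and is bounded. By (3), $\operatorname{res}(u)\le\|\dot u\|+\varepsilon\|x\|=O(\tau^{-\alpha/2})$ on $D$. The estimate extends to all $t$, because $f(\cdot,v)$ is upper semicontinuous.

For sharpness, take $U=R^2$. If $L=xy$ and $u(0)\ne0$, then $N=x^2+y^2+\varepsilon xy$ satisfies $\dot N=-\varepsilon N+\dot\varepsilon xy$. Therefore $\operatorname{res}(u)=\|u\|$ has exact order $t^{-c/2}$. If $L=\frac12(x-1)^2$, then $\xi=1-x$ satisfies $\dot\xi=\varepsilon-(1+\varepsilon)\xi$, so $t\operatorname{res}(u(t))\to c$. □

Inequality (7) plays the part that equipartition of energy plays for damped wave equations. It lets the damping of $x$ act on $y$. Comparison with [3] shows that, for the rate exponent, leaving one player unregularized is compensated by doubling $c$.

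## 4. Necessity Results

We first show that a parameter which decreases too slowly can prevent convergence of $y(t)$. The example is related in spirit to the oscillating central paths in [13].

**Proposition 4.1.** *Suppose that* **(E1)** *holds and $t\varepsilon(t)$ is unbounded. Then there is a problem on $U=[1,2]\times[-1,1]$ satisfying* **(A1)**–**(A3)** *with a trajectory for which $y(t)$ has no limit.*

*Proof.* Put $\xi_j=2-2^{-j}$ for $j\ge0$, and $\lambda_1=1$. Given $\lambda_j$, choose $S_j$ with $\varepsilon(S_j)\le\lambda_j/8$. Then choose $T_j$ such that
$$T_j\ge2(S_j+4/\lambda_j),\qquad T_j\varepsilon(T_j)\ge2^{j+6},$$
and set $\lambda_{j+1}=\varepsilon(T_j)/2\le\lambda_j/16$. Note that $T_j\to\infty$. Let $\eta_j=2^{-j-3}\lambda_{j+1}$ for $j\ge0$; then $\eta_jT_j\ge4$ for $j\ge1$.

Let $\varphi$ and $\chi$ be continuous on $[1,2]$, zero at $2$, and affine on each $[\xi_{j-1},\xi_j]$. On this interval $\varphi$ has slope $-\lambda_j$, and $\chi$ is determined by $\chi(\xi_j)=(-1)^j\eta_j$. The slope of $\chi$ there has modulus $\lambda_j/4+\lambda_{j+1}/8\le\lambda_j/2$. Define
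$$L(x,y)=\varphi(x)+y\chi(x).$$
For $|y|\le1$, the slope of $L(\cdot,y)$ on $[\xi_{j-1},\xi_j]$ lies in $[-\frac32\lambda_j,-\frac12\lambda_j]$. Hence $L(\cdot,y)$ is convex and decreasing, and $U^*=\{2\}\times[-1,1]$.

Consider the trajectory starting at $(1,0)$, and apply (4) with $x'=\xi_j$ at times $t\in D$. If $t\le T_j$ and $x(t)>\xi_j$, then
$$\dot x\le\tfrac32\lambda_{j+1}-\varepsilon(T_j)<0 .$$
So $x(t)\le\xi_j$ on $[0,T_j]$. If $t\ge S_j$ and $x(t)<\xi_j$, then
$$\dot x\ge\tfrac12\lambda_j-2\varepsilon(S_j)\ge\tfrac14\lambda_j .$$
So $x(t)\ge\xi_j$ for $t\ge S_j+4/\lambda_j$. Thus $x(t)=\xi_j$ on $[T_j/2,T_j]$.

On this interval, the second inequality in (4) shows that $y(t)$ moves towards $(-1)^j$ with speed at least $\eta_j$ until it arrives, and then stays there. Since $\eta_jT_j/2\ge2$, we get $y(T_j)=(-1)^j$. □

In this example the unique solution of (2) with $\varepsilon=\varepsilon(T_j)$ is $(\xi_j,(-1)^j)$. Indeed, $\xi_j$ minimizes $L(\cdot,y)+\frac\varepsilon2x^2$ for every $y$. Therefore $y^\varepsilon$ diverges as $\varepsilon\to0$, whereas the flow with the parameter $c/(1+t)$ converges by Theorem 3.1.

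A parameter which decreases too fast can destroy the strong convergence of $x(t)$. As in Baillon's example [14], the trajectory will travel along the coordinate axes of $\ell^2$.

**Proposition 4.2.** *Suppose that* **(E1)** *holds, $t\varepsilon(t)$ is bounded, and $\liminf_{t\to\infty}t\varepsilon(t)=0$. Then there is a problem satisfying* **(A1)**–**(A3)**, *with $X=Y=\ell^2$, bounded $U$, and continuous bilinear $L$, which has a trajectory for which $x(t)$ does not converge strongly.*

*Proof.* Let $t\varepsilon(t)\le c_2$ and $I(T)=T^{-1}\int_0^Tt\varepsilon(t)\,dt$. If $0<\eta<1$ and $r\varepsilon(r)\le\eta^2$, monotonicity of $\varepsilon$ gives $I(r/\eta)\le(c_2+1)\eta$. Hence $\liminf_{T\to\infty}I(T)=0$. We can thus choose $0=t_0<t_1<\dots$ with $t_j\ge2t_{j-1}$ and

$$2\pi\sum_{j\ge1}\big(t_j/t_{j+1}+I(t_j)\big)\le\tfrac14. \tag{18}$$

Put $\nu_j=\pi/(t_j-t_{j-1})\le2\pi/t_j$. Let $U_Y$ be the closed unit ball of $\ell^2$, let $U_X$ be its nonnegative part, and define
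$$L(x,y)=\frac1{\sqrt2}\sum_{j\ge1}\nu_jx_j(y_{j+1}-y_j).$$
Then $(0,0)\in U^*$. For $t\in[t_{j-1},t_j]$ and $\theta=\nu_j(t-t_{j-1})$, set
$$\tilde x(t)=\frac{\sin\theta}{\sqrt2}\,e_j,\qquad\tilde y(t)=\frac{1+\cos\theta}2\,e_j+\frac{1-\cos\theta}2\,e_{j+1},$$
where $\{e_j\}$ is the standard basis. This defines a Lipschitz curve $\tilde u$ in $U$.

On $(t_{j-1},t_j)$ we have $\dot{\tilde y}=\nabla_yL(\tilde u)$ and
$$\dot{\tilde x}+\nabla_xL(\tilde u)=\frac{\nu_{j-1}\tilde y_j}{\sqrt2}\,e_{j-1}-\frac{\nu_{j+1}\tilde y_{j+1}}{\sqrt2}\,e_{j+1},$$
where the first term is absent for $j=1$. The negative of that term is normal to $U_X$ at $\tilde x$, since $\tilde x_{j-1}=0$ and $\tilde y_j\ge0$. Also $\|\tilde x(t)\|\le\nu_jt$. Consequently there is
$$p(t)\in\dot{\tilde u}+G(\tilde u)+\varepsilon(t)(\tilde x,0)\quad\text{with}\quad\|p(t)\|\le\nu_{j+1}+\nu_jt\varepsilon(t).$$
By (18), $\int_0^\infty\|p\|\,dt\le1/4$.

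Let $u$ be the trajectory starting at $\tilde u(0)=(0,e_1)$. Monotonicity of $G$ gives $\frac d{dt}\|u-\tilde u\|\le\|p\|$, so $\|u-\tilde u\|\le1/4$ for all $t$. Hence $\|x(t_j)\|\le1/4$, while $\|x(t)\|\ge1/\sqrt2-1/4>0.45$ at the midpoint of each $[t_{j-1},t_j]$. □

We can now describe all the admissible parameters.

**Theorem 4.1.** *Suppose that* **(E1)** *holds. Call a problem convergent if, for each of its trajectories, $x(t)$ converges strongly and $y(t)$ converges weakly.*

(i) *All problems satisfying* **(A1)**–**(A3)** *are convergent if and only if*
$$0<\liminf_{t\to\infty}t\varepsilon(t)\le\limsup_{t\to\infty}t\varepsilon(t)<\infty .$$

(ii) *All problems satisfying* **(A1)**–**(A3)** *with $\dim Y<\infty$ are convergent if and only if*
$$\int_0^\infty\varepsilon(t)\,dt=\infty\quad\text{and}\quad\limsup_{t\to\infty}t\varepsilon(t)<\infty .$$

*Under these conditions the limit is a saddle point with first component $x_n^*$.*

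*Proof.* Sufficiency and the last assertion follow from Theorem 3.1. Proposition 4.1 shows that $t\varepsilon(t)$ must be bounded in both cases. Proposition 4.2 then gives the lower bound in (i).

For the remaining condition in (ii), suppose that $\int_0^\infty\varepsilon<\infty$, and take $L=xy$ on $R^2$. Then $\frac d{dt}\|u\|^2\ge-2\varepsilon\|u\|^2$, so a nonzero trajectory stays away from the origin. If it had a limit $(\hat x,\hat y)$, then $\dot u$ would tend to $(-\hat y,\hat x)\neq0$, which is impossible. □

For the parameters $\varepsilon(t)=c(1+t)^{-q}$, the full regularization converges for every $q\in(0,1]$ by [2]. Theorem 4.1 shows that the partial regularization converges for all problems only when $q=1$, and that this restriction appears already with two scalar variables. The constant $c>0$ is then arbitrary for convergence, and $c\ge2$ is exactly what guarantees the residual $O(1/t)$. Time discretizations of (3) and non-quadratic regularizers are not treated here.

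## References

[1] KONNOV, I.V., *Partial Regularization Method for Equilibrium Problems*, J. Nonlinear Convex Anal., Vol. 6, pp. 497–503, 2005.

[2] COMINETTI, R., PEYPOUQUET, J., and SORIN, S., *Strong Asymptotic Convergence of Evolution Equations Governed by Maximal Monotone Operators with Tikhonov Regularization*, J. Differential Equations, Vol. 245, pp. 3753–3763, 2008.

[3] SUH, J.J., PARK, J., and RYU, E.K., *Continuous-Time Analysis of Anchor Acceleration*, Advances in Neural Information Processing Systems, Vol. 36, 2023.

[4] ATTOUCH, H., and CZARNECKI, M.-O., *Asymptotic Behavior of Coupled Dynamical Systems with Multiscale Aspects*, J. Differential Equations, Vol. 248, pp. 1315–1344, 2010.

[5] ATTOUCH, H., CABOT, A., and CZARNECKI, M.-O., *Asymptotic Behavior of Nonautonomous Monotone and Subgradient Evolution Equations*, Trans. Amer. Math. Soc., Vol. 370, pp. 755–790, 2018.

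[6] BOŢ, R.I., CHENCHENE, E., and HULETT, D.A., *Regularized Extragradient Method for Structured Bilevel Optimization in Continuous and Discrete Time*, arXiv:2608.29181, 2026.

[7] ABE, K., SAKAMOTO, M., ARIU, K., and IWASAKI, A., *Asymmetric Perturbation in Solving Bilinear Saddle-Point Optimization*, arXiv preprint, 2025.

[8] ROCKAFELLAR, R.T., *Monotone Operators Associated with Saddle-Functions and Minimax Problems*, Proc. Sympos. Pure Math., Vol. 18, Part 1, pp. 241–250, 1970.

[9] BRÉZIS, H., *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[10] NESTEROV, Yu., *Primal-Dual Subgradient Methods for Convex Problems*, Math. Program., Vol. 120, pp. 221–259, 2009.

[11] OPIAL, Z., *Weak Convergence of the Sequence of Successive Approximations for Nonexpansive Mappings*, Bull. Amer. Math. Soc., Vol. 73, pp. 591–597, 1967.

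[12] JANG, U., and RYU, E.K., *Point Convergence of Nesterov's Accelerated Gradient Method: An AI-Assisted Proof*, arXiv:2510.23513, 2025.

[13] GILBERT, J.C., GONZAGA, C.C., and KARAS, E., *Examples of Ill-Behaved Central Paths in Convex Optimization*, Math. Program., Vol. 103, pp. 63–94, 2005.

[14] BAILLON, J.-B., *Un Exemple Concernant le Comportement Asymptotique de la Solution du Problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., Vol. 28, pp. 369–376, 1978.
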